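\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\numberwithin{prop}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tran}{^{\mathrm T}}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\bkap}{\bar\kappa}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}^{+}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Mix}{Mix}
\newcommand{\vb}{\mathbf{b}}\newcommand{\vd}{\mathbf{d}}\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}\newcommand{\vp}{\mathbf{p}}\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}\newcommand{\vs}{\mathbf{s}}\newcommand{\vu}{\mathbf{u}}
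\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\mW}{\mathbf{W}}\newcommand{\mP}{\mathbf{P}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mPi}{\boldsymbol{\Pi}}
\newcommand{\vsig}{\boldsymbol{\sigma}}\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vrho}{\boldsymbol{\rho}}\newcommand{\vD}{\boldsymbol{\Delta}}

\begin{document}
\title{On the Smallest Neighborhood of Optimality for Primal Feasible Points in Dual Decomposition Under Additive and Bounded Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When local solutions and messages carry persistent errors, dual decomposition can only reach a neighborhood of the solution of a consensus problem. The known guarantees for its feasible points give a neighborhood that can grow with the network. For objectives that are only strongly convex, they have rate $O(k^{-1/4})$ and presuppose bounded multipliers. We determine the smallest neighborhood that any method can guarantee from distorted subproblem solutions, and we give an accelerated distributed algorithm that attains it on every connected graph. Let $\varepsilon$ bound the distortion, let $\mu$ be the strong convexity constant, and let $G$ bound the spread of the local subgradients at the solution. The optimal radius is exactly $\sqrt{\varepsilon^2+G\varepsilon/\mu}$, and our feasible points approach it at the rate $O(1/k)$, with no hypothesis on the iterates. For smooth objectives with condition number $\kappa$ and no bound on $G$, the optimal radius is exactly $(\kappa+1)\varepsilon/(2\sqrt\kappa)$, and the initial error decays at the accelerated linear rate. If every message is also distorted by at most $\delta$, the guarantees hold with $\varepsilon+2\delta$ in place of $\varepsilon$. Finally, for the classic algorithm on a path of $m$ subsystems, we reduce the known radius $O(m\sqrt\kappa\,\varepsilon)$ to $O(\sqrt{\kappa\log m}\,\varepsilon)$ and prove that this order is tight.
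\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in signal processing, learning, and networked control ask $m\ge2$ subsystems to solve the consensus problem
\begin{equation}\label{eq:main}
\begin{array}{ll}
\mbox{minimize} & F(\vz)=\frac1m\sum_{i=1}^m f_i(\vz)\\
\mbox{subject to} & \vz\in\Y .
\end{array}
\end{equation}
Here $\Y\subseteq\R^n$ is nonempty, closed, and convex, and the strongly convex function $f_i:\R^n\to\R$ is known only to subsystem $i$. In dual decomposition, each subsystem minimizes its own function plus a linear price term, and neighbors adjust the prices according to their disagreement. Solver tolerances, measurement errors, and quantization distort this exchange. If the distortions are bounded but do not vanish, two questions arise: how close to the solution can a \emph{feasible} point be guaranteed to lie, and how quickly can this accuracy be reached?

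\subsection{Related Work}

Our starting point is the work of Abeynanda, Weeraddana, Lanel, and Fischione~\cite{AWLF}, who analyze the dual gradient method when each local solution is distorted by at most $\varepsilon$. We quote their results for a path of $m$ subsystems, with norms taken per subsystem. For differentiable $\mu$-strongly convex objectives, the best feasible point among the first $k$ lies within $O(k^{-1/4})+O(\sqrt{D\varepsilon/\mu})$ of the solution, \emph{provided} that all multipliers stay within a distance $D$ of a dual solution \cite[Props.~IV.1 and~IV.3]{AWLF}. If the local gradients at the solution have size $G$, even the initial distance can be of order $mG$. For unconstrained problems with $L$-Lipschitz gradients, the convergence is linear and the radius is about $(2/\pi)m\sqrt\kappa\,\varepsilon$, where $\kappa=L/\mu$ \cite[Props.~IV.2 and~IV.4]{AWLF}. No lower bounds are given.

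With exact information, faster methods are known. Accelerated dual methods give primal distance $O(1/k)$ under strong convexity \cite{BT,Uribe}. With smoothness, $O(\sqrt{\kappa\chi})$ communication rounds reduce the error by a constant factor, where $\chi$ is the condition number of the graph, and this is optimal for black-box procedures~\cite{Scaman}. Approximate or biased dual gradients are allowed in \cite{Uribe,Liu,Gorbunov}, with errors that are made small in accordance with the target accuracy.

Persistent errors in first-order methods are studied in \cite{Polyak,SLB,DGN,Vasin}, and their amplification by momentum in \cite{Mohammadi,Gurbuz}. For dual decomposition, see \cite{Necoara,Su}. In particular, if the subproblems are solved to accuracy $\epsilon_{\rm in}$ in value, \cite{Necoara} bounds the dual gap by $O(1/k)+\epsilon_{\rm in}$ without acceleration and by $O(1/k^2)+(k+1)\epsilon_{\rm in}$ with it. When communication is exact, one can combine bounds such as those of \cite{SLB,Vasin} with the preconditioning of \cite{Scaman}, and with regularization or early stopping, to remove the network from the radius. That route does not identify the optimal radius, and it does not cover errors in the messages of the preconditioner.

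A separate line of work locates the minimizer of a sum from the minimizers of its terms \cite{HR,KS,ZGH}. If the latter lie in a unit ball, the former lies within $(\kappa+1)/(2\sqrt\kappa)$ of its center \cite[Theorem~5.1]{ZGH}. A square-root bound for two nonsmooth terms is given in \cite[Theorem~3.4]{ZGH}. Our minimax lower bound adapts this geometry and the rotated quadratics of \cite{HR}. Those results are static. The main work here is to attain the static limit by a distributed algorithm when the errors change arbitrarily between iterations.

\begin{table}[t]
\caption{Distance of Feasible Points to the Solution After $k$ Rounds on a Path of $m$ Subsystems, with Local Solutions Distorted by at Most $\varepsilon$ ($c>0$ Is an Absolute Constant)}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|c|l|}
\hline
Objectives & Result & Initial error decays as & Limiting radius & Status of the radius\\ \hline
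Strongly convex & \cite{AWLF}, Algorithm~\ref{alg:plain} & $k^{-1/4}$ (best iterate) & $O(\sqrt{D\varepsilon/\mu})$ & assumes the bound $D$\\
 & This paper, Algorithm~\ref{alg:acc} & $mG/(\mu k)$ & $\sqrt{\varepsilon^2+G\varepsilon/\mu}$ & exactly minimax\\ \hline
Also smooth & \cite{AWLF}, Algorithm~\ref{alg:plain} & $e^{-ck/(m^2\kappa)}$ & $O(m\sqrt\kappa\,\varepsilon)$ & upper bound\\
 & This paper, Algorithm~\ref{alg:plain} & $e^{-ck/(m^2\kappa)}$ & $O(\sqrt{\kappa\log m}\,\varepsilon)$ & tight for Algorithm~\ref{alg:plain}\\
 & This paper, Algorithm~\ref{alg:acc} & $e^{-ck/(m\sqrt\kappa)}$ & $(\kappa+1)\varepsilon/(2\sqrt\kappa)$ & exactly minimax\\ \hline
\end{tabular}
\end{table}

\subsection{Our Contribution}

Our results, compared with \cite{AWLF} in Table~\ref{tab}, are as follows.
\begin{enumerate}
\item \emph{An accelerated algorithm without error accumulation:} Its feasible points converge at the accelerated rates of exact methods, to a neighborhood that does not depend on the graph, even if every message is distorted [Propositions~\ref{prop:case1} and~\ref{prop:case2}]. Boundedness of the multipliers is proved rather than assumed.
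\item \emph{Objective values at feasible points:} Under strong convexity alone, the objective error is $O(1/k^2)+O(\varepsilon)$ [Proposition~\ref{prop:obj}]. The analysis in \cite{AWLF} gives no bound on this quantity.
\item \emph{The exact minimax radius:} For $n\ge3$, no method that accesses the objectives through distorted subproblem solutions, even a centralized one, guarantees a smaller radius than our algorithm does over exact links [Proposition~\ref{prop:minimax}].
\item \emph{A tight analysis of the classic algorithm:} With the algorithm and the smoothness hypotheses of \cite{AWLF} unchanged, the factor $m$ in the radius becomes $\sqrt{\log m}$, and this factor is necessary [Proposition~\ref{prop:plain}].
\end{enumerate}

\subsection{Notation}

The Euclidean norm on $\R^n$ is $|\cdot|$. For stacked vectors $\vu=(\vu_1,\ldots,\vu_m)\in\R^{nm}$ we use the \emph{normalized} inner product $\ip{\vu}{\vv}=\frac1m\sum_i\vu_i\tran\vv_i$ and its norm $\|\cdot\|$. Gradients on $\R^{nm}$ refer to this inner product. The orthogonal projection $\mPi$ replaces each block by the mean of all blocks, and $\cS=\{\vs\mid\sum_i\vs_i=\mathbf0\}$ is its null space. Note that $\|\mathbf1\otimes\vz\|=|\vz|$. A function is $\Lambda$-smooth if its gradient is $\Lambda$-Lipschitz.

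\subsection{Organization of the Paper}

The dual problem is set up in \S~\ref{sec:dual}. The error model and the algorithms are given in \S~\ref{sec:alg}, and the upper and lower bounds in \S~\ref{sec:conv}. Conclusions follow in \S~\ref{sec:concl}. Four proofs are deferred to the appendices.

\section{Dual Decomposition Applied to~\eqref{eq:main}}\label{sec:dual}

The subsystems (SSs) are the nodes of a connected undirected graph. Let $\mW$ be the Kronecker product of its Laplacian with $\mI_n$. Multiplication by $\mW$ takes one round of communication between neighbors, and the range of $\mW$ is $\cS$. Let $\lmax$ and $\lmin$ be the largest and the smallest positive eigenvalues of $\mW$, and put $\chi=\lmax/\lmin$. On the path, $\chi=\cot^2(\pi/(2m))\le m^2$.

Given a price $\vs_i\in\R^n$, the subproblem of SS $i$ has the solution
\begin{equation}\label{eq:sub}
\vy_i(\vs_i)=\arg\min_{\vy_i\in\Y}\ \big[f_i(\vy_i)-\vs_i\tran\vy_i\big].
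\end{equation}
Let $f(\vy)=\frac1m\sum_if_i(\vy_i)$ and $\phi(\vs)=\max_{\vy\in\Y^m}[\ip{\vs}{\vy}-f(\vy)]$. Dualizing the constraints $\vy_1=\cdots=\vy_m$ leads to the problem of minimizing $\phi$ over $\cS$, and $\nabla\phi(\vs)$ is the stacked vector $\vy(\vs)$ of the solutions~\eqref{eq:sub}. On the path, the edge multipliers $\boldsymbol\lambda_i$ of \cite{AWLF} correspond to $\vs_i=\boldsymbol\lambda_{i-1}-\boldsymbol\lambda_i$.

Let $\vz^\star$ solve \eqref{eq:main}, and let $\vy^\star=\mathbf1\otimes\vz^\star$. Since the $f_i$ are finite, there are subgradients $\vg_i\in\partial f_i(\vz^\star)$, with mean $\bar\vg$, such that $-\bar\vg$ is normal to $\Y$ at $\vz^\star$. The prices $\vs_i^\star=\vg_i-\bar\vg$ then satisfy
\begin{equation}\label{eq:sstar}
\vs^\star\in\cS,\qquad \vy(\vs^\star)=\vy^\star .
\end{equation}
Thus strong duality needs no separate assumption. We fix an $\vs^\star$ satisfying \eqref{eq:sstar} and a number $G>0$ with $\|\vs^\star\|\le G$. This number depends neither on the graph nor on any algorithm.

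\section{Inexact Algorithms}\label{sec:alg}

We distinguish errors in the subproblem solutions from errors in the messages.

\begin{assump}[Bounded Distortions]\label{as:err}
At iteration $k$, the SSs obtain $\hat\vy^{(k)}=\vy(\vs^{(k)})+\vr^{(k)}$ with $\|\vr^{(k)}\|\le\varepsilon$. When they broadcast the blocks of a vector $\vq$, the blocks of $\vq+\vb$ are delivered, with $\|\vb\|\le\delta$. As in \cite{AWLF}, a sender and its neighbors use the same distorted message. The distortions are otherwise arbitrary and may depend on the past.
\end{assump}

Individual bounds $|\vr_i^{(k)}|\le\varepsilon_i$ give $\varepsilon^2=\frac1m\sum_i\varepsilon_i^2$. We write
\[
\beps=\varepsilon+2\delta .
\]

\begin{assump}[Strong Convexity]\label{as:sc}
Each $f_i$ is $\mu$-strongly convex, with $\mu>0$.
\end{assump}

\begin{assump}[Smoothness]\label{as:sm}
$\Y=\R^n$ and each $f_i$ is $L$-smooth. We put $\kappa=L/\mu$.
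\end{assump}

When Assumption~\ref{as:sm} is not imposed, we set $1/L=0$. On the path, Algorithm~\ref{alg:plain} is the fully distributed algorithm of \cite{AWLF} with a constant stepsize. The two kinds of distortion simply add up in it, so we take $\delta=0$ when discussing it.

\begin{algorithm}[h]
\caption{Classic Dual Decomposition \cite[Algorithm~2]{AWLF}}\label{alg:plain}
\begin{algorithmic}[1]
\Require $\vs^{(0)}\in\cS$ and $0<\gamma\le\mu/\lmax$.
\For{$k=0,1,\ldots$}
\State Obtain $\hat\vy^{(k)}$ and set $\vs^{(k+1)}=\vs^{(k)}-\gamma\mW\hat\vy^{(k)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Following \cite{Scaman}, we replace $\mW$ by a well-conditioned polynomial in $\mW$. Message errors can resonate in a Chebyshev recursion, so Algorithm~\ref{alg:mix} uses the time average of the recursion instead of its last term. It does not suppress errors by scaling up the messages: without distortions, every message has norm at most $\sqrt2\|\vg\|$.

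\begin{algorithm}[h]
\caption{Mixing Routine $\Mix(\vg)$}\label{alg:mix}
\begin{algorithmic}[1]
\State $N=\lceil3\sqrt\chi\,\rceil$ and $\vq^{-1}=\vq^0=\vg$.
\For{$j=0,\ldots,N-2$}
\State Broadcast $\vq^j$, which is delivered as $\vq^j+\vb^j$.
\State $\vq^{j+1}=2\vq^j-\vq^{j-1}-(2/\lmax)\mW(\vq^j+\vb^j)$.
\EndFor
\State \Return $\frac34\big(\vg-\frac1N\sum_{j=0}^{N-1}\vq^j\big)$.
\end{algorithmic}
\end{algorithm}

The outer iteration has one parameter $\ell\ge0$, which must be positive if $1/L=0$. Define
\begin{equation}\label{eq:par}
\alpha=\frac1L+\ell,\quad \beta=\frac1\mu+\ell,\quad \bkap=\frac\beta\alpha,\quad \tau=\frac{\alpha\beta}{\alpha+\beta},\quad t_k=\min\Big\{1+\frac k7,\sqrt{\bkap}\Big\},\quad a_k=\frac{t_k}{3\bkap\tau}.
\end{equation}

\begin{algorithm}[h]
\caption{Accelerated Fully Distributed Algorithm}\label{alg:acc}
\begin{algorithmic}[1]
\Require $\vx^{(0)}=\vv^{(0)}=\mathbf0$ and the parameters \eqref{eq:par}.
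\For{$k=0,1,\ldots$}
\State $\vs^{(k)}=(t_k\vx^{(k)}+\vv^{(k)})/(t_k+1)$.
\State Solve the subproblems at $\vs^{(k)}$ to obtain $\hat\vy^{(k)}$.
\State $\vv^{(k+1)}=\vv^{(k)}-a_k\Mix\big(\hat\vy^{(k)}+\ell\vs^{(k)}+\tau(\vv^{(k)}-\vs^{(k)})\big)$.
\State $\vx^{(k+1)}=\vs^{(k)}+(\vv^{(k+1)}-\vv^{(k)})/t_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

All operations outside $\Mix$ are local. The three sequences follow Nesterov's method in its linear coupling form \cite{Nesterov,AO}, and $\ell\vs^{(k)}$ is the usual quadratic regularization of the dual \cite{DGN2}. The sharp radius comes from the value of $\tau$, the cap on $t_k$, and the following choice of output.

For $K\ge1$ and any sequence $u^{(k)}$, let
\[
\avg_K u=\frac1{A_K}\sum_{k=K}^{2K-1}a_ku^{(k)},\qquad A_K=\sum_{k=K}^{2K-1}a_k .
\]
With $\vy^{(k)}=\vy(\vs^{(k)})$, we consider the two points
\begin{equation}\label{eq:out}
\tilde\vz_K=\frac1m\sum_{i=1}^m\avg_K\vy_i,\qquad
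\hat\vz_K=\operatorname{proj}_{\Y}\Big(\frac1m\sum_{i=1}^m\avg_K\hat\vy_i\Big).
\end{equation}

\begin{remark}
Both points are feasible for \eqref{eq:main}. The point $\tilde\vz_K$ is a time average of the feasible points of \cite{AWLF} and, like them, uses the undistorted local solutions. The point $\hat\vz_K$ uses distorted data only. Either requires $2K$ subproblem solutions per SS and fewer than $6\sqrt\chi K$ rounds. As in \cite{AWLF}, the single network-wide mean in \eqref{eq:out} is taken to be exact and is not counted.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

We keep the two cases of \cite{AWLF}. In \textsc{Case 1}, Assumptions~\ref{as:err} and~\ref{as:sc} hold. In \textsc{Case 2}, Assumption~\ref{as:sm} holds as well. The lemmas below apply to both.

\subsection{Key Remarks and Related Results}

We use three standard facts. First, $\phi$ is $(1/\mu)$-smooth and $(1/L)$-strongly convex \cite[Prop.~12.60]{RW}. Second, if a function is $\alpha$-strongly convex and $\beta$-smooth, and its gradient changes by $\vg$ when its argument changes by $\vsig$, then \cite[Theorem~2.1.12]{Nesterov}
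\begin{equation}\label{eq:coco}
\|\vg\|^2+\alpha\beta\|\vsig\|^2\le(\alpha+\beta)\ip{\vg}{\vsig}.
\end{equation}
Third, by the descent lemma and Young's inequality, a nonnegative $\Lambda$-smooth function $H$ satisfies
\begin{equation}\label{eq:self}
\|\nabla H(\vu)\|^2\le2\Lambda H(\vu),\qquad H(\vu')\le2H(\vu)+\Lambda\|\vu'-\vu\|^2 .
\end{equation}

The first lemma says that all message errors in one call of $\Mix$ act as a single error in its input, of a size that does not depend on the graph.

\begin{lemma}\label{lem:mix}
There is a symmetric matrix $\mP$, depending only on $\mW$, with $\mP\mPi=\mathbf0$ and with all eigenvalues on $\cS$ in $[1/2,1]$, such that each call of $\Mix(\vg)$ returns $\mP(\vg+\vb)$ for some $\vb\in\cS$ with $\|\vb\|\le2\delta$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:mix}.
\end{IEEEproof}

In particular, $\vx^{(k)},\vv^{(k)},\vs^{(k)}\in\cS$. On $\cS$ let $\|\vu\|_\circ^2=\ip{\vu}{\mP^{-1}\vu}$, so that $\|\vu\|^2\le\|\vu\|_\circ^2\le2\|\vu\|^2$. On $\R^{nm}$ define
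\begin{equation}\label{eq:H}
\Psi(\vs)=\phi(\vs)-\phi(\vs^\star)-\ip{\vy^\star}{\vs-\vs^\star},\qquad H(\vs)=\Psi(\vs)+\frac{\ell-\tau}2\|\vs-\vs^\star\|^2 .
\end{equation}
Since $\tau\le\alpha$, the function $H$ is convex, with minimum value $0$ at $\vs^\star$. It is $\Lambda$-smooth with $\Lambda=\beta-\tau=\bkap\tau$. We abbreviate
\[
\vsig^{(k)}=\vs^{(k)}-\vs^\star,\quad \vxi^{(k)}=\vv^{(k)}-\vs^\star,\quad \ve^{(k)}=\vy^{(k)}-\vy^\star,\quad \vw^{(k)}=\nabla H(\vs^{(k)})=\ve^{(k)}+(\ell-\tau)\vsig^{(k)} .
\]
Let $\vb^{(k)}$ be the vector given by Lemma~\ref{lem:mix} at iteration $k$, and let $\vd^{(k)}=\vr^{(k)}+\vb^{(k)}$. Then $\|\vd^{(k)}\|\le\beps$ and $\mPi\vd^{(k)}=\mPi\vr^{(k)}$. As $\mP\vy^\star=\mathbf0$, line 4 of Algorithm~\ref{alg:acc} reads
\begin{equation}\label{eq:upd}
\vD^{(k)}:=\vv^{(k+1)}-\vv^{(k)}=-a_k\mP\big(\vw^{(k)}+\tau\vxi^{(k)}+\vrho^{(k)}\big),\qquad \vrho^{(k)}=(\mI-\mPi)\vd^{(k)}+\ell\vs^\star .
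\end{equation}
Here $\|\vrho^{(k)}\|\le E:=\beps+\ell G$.

The next lemma bounds the error of the \emph{mean} of the local solutions. It uses that the prices sum to zero.

\begin{lemma}\label{lem:sector}
Let $\Gamma=(\bkap-1)/(2\sqrt{\bkap})$. Then $\|\mPi\ve^{(k)}\|^2\le4\tau\Gamma^2\ip{\vw^{(k)}}{\vsig^{(k)}}$ for all $k$.
\end{lemma}
\begin{IEEEproof}
Drop the index and put $\vg=\ve+\ell\vsig=\vw+\tau\vsig$. Applied to $\phi+\frac\ell2\|\cdot\|^2$, inequality \eqref{eq:coco} gives $\|\vg\|^2\le(\alpha+\beta)\ip{\vw}{\vsig}$. Since $\vsig\in\cS$, expanding $\|(\mI-\mPi)\vg-2\tau\vsig\|^2\ge0$ gives $\|(\mI-\mPi)\vg\|^2\ge4\tau\ip{\vw}{\vsig}$. Subtract, and use $\mPi\vg=\mPi\ve$ and $\alpha+\beta-4\tau=(\beta-\alpha)^2/(\alpha+\beta)=4\tau\Gamma^2$.
\end{IEEEproof}

To control the right-hand side, put $B_k=a_kt_k$. Since $1\le t_k\le\sqrt{\bkap}$ and $t_{k+1}^2-t_k^2\le2t_k/7+1/49\le t_k/3$, we have
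\begin{equation}\label{eq:rel}
\Lambda a_k=\frac{t_k}3,\qquad \tau a_k\le\tau B_k\le\frac13,\qquad 0\le B_{k+1}-B_k\le\frac{a_k}3 .
\end{equation}
Our Lyapunov function is $U_k=B_kH(\vx^{(k)})+\frac12\|\vxi^{(k)}\|_\circ^2-\frac{\tau a_k}2\|\vxi^{(k)}\|^2$. By \eqref{eq:rel},
\begin{equation}\label{eq:U}
B_kH(\vx^{(k)})+\tfrac13\|\vxi^{(k)}\|^2\le U_k\le B_kH(\vx^{(k)})+\|\vxi^{(k)}\|^2 .
\end{equation}

\begin{lemma}\label{lem:rec}
For all $k\ge0$, Algorithm~\ref{alg:acc} satisfies
\begin{equation}\label{eq:diss}
a_k\ip{\vw^{(k)}}{\vsig^{(k)}}\le U_k-\frac{B_k}{B_{k+1}}U_{k+1}+\frac{a_k}{4\tau}\|\vrho^{(k)}\|^2 .
\end{equation}
Moreover, $\tau^2U_k\le\cE_k^2$, where the nonincreasing sequence $\cE_k\ge0$ is defined by
\begin{equation}\label{eq:Ek}
\cE_k^2=E^2+\omega_k\max\big\{0,\tfrac76\tau^2G^2-E^2\big\},\qquad \omega_k=\prod_{j<k}\Big(1+\frac{t_j}{6\bkap}\Big)^{-1}.
\end{equation}
\end{lemma}
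\begin{IEEEproof}
We drop the index $k$ and mark the index $k+1$ by a plus sign. Smoothness and line 5 give
\[
BH(\vx^+)\le BH(\vs)+a\ip{\vw}{\vD}+\tfrac16\|\vD\|^2 .
\]
Convexity and $t(\vs-\vx)=\vv-\vs$ give $BH(\vs)\le BH(\vx)+a\ip{\vw}{\vxi-\vsig}$. Adding the two,
\begin{equation}\label{eq:s1}
BH(\vx^+)+a\ip{\vw}{\vsig}\le BH(\vx)+a\ip{\vw}{\vxi^+}+\tfrac16\|\vD\|^2 .
\end{equation}
Take the inner product of \eqref{eq:upd} with $\mP^{-1}\vxi^+$. Since $\vD=\vxi^+-\vxi$, we obtain
\[
a\ip{\vw}{\vxi^+}=\tfrac12\big(\|\vxi\|_\circ^2-\|\vxi^+\|_\circ^2-\|\vD\|_\circ^2\big)-\tfrac{\tau a}2\big(\|\vxi\|^2+\|\vxi^+\|^2-\|\vD\|^2\big)-a\ip{\vrho}{\vxi^+}.
\]
Insert this in \eqref{eq:s1}. The terms in $\vD$ add up to at most $(\frac16-\frac12+\frac16)\|\vD\|^2$. Because $a^+\ge a$, we also have $U^+\le B^+H(\vx^+)+\frac12\|\vxi^+\|_\circ^2-\frac{\tau a}2\|\vxi^+\|^2$. Hence
\begin{equation}\label{eq:key}
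U^++a\ip{\vw}{\vsig}+\tfrac16\|\vD\|^2+a\big(\tau\|\vxi^+\|^2+\ip{\vrho}{\vxi^+}\big)\le U+(B^+-B)H(\vx^+).
\end{equation}
The expression in parentheses on the left is at least $-\|\vrho\|^2/(4\tau)$, and $H(\vx^+)\le U^+/B^+$ by \eqref{eq:U}. This proves \eqref{eq:diss}.

For the second claim, \eqref{eq:self} and $H(\vs)\le\ip{\vw}{\vsig}$ give
\[
\tfrac a2H(\vx^+)\le aH(\vs)+\tfrac{\Lambda a}{2t^2}\|\vD\|^2\le a\ip{\vw}{\vsig}+\tfrac16\|\vD\|^2 .
\]
Use this in \eqref{eq:key}, together with $B^+-B\le a/3$ and $\ip{\vrho}{\vxi^+}\ge-\frac\tau2\|\vxi^+\|^2-\frac{E^2}{2\tau}$, to get
\[
U^++\tfrac a6H(\vx^+)+\tfrac{\tau a}2\|\vxi^+\|^2\le U+\tfrac{a}{2\tau}E^2 .
\]
By \eqref{eq:U} and $\tau B^+\le1/3$, the left side is at least $(1+\tau a/2)U^+$. Therefore
\[
\tau^2U^+-E^2\le\frac{\tau^2U-E^2}{1+t/(6\bkap)} .
\]
It remains to note that $U_0\le\frac1{3\Lambda}\cdot\frac\Lambda2G^2+G^2=\frac76G^2$.
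\end{IEEEproof}

Summing \eqref{eq:diss} gives an $\ell_2$-gain estimate, in the sense used for momentum methods in \cite{Gurbuz}, from the distortions to the feasible points. Let $d_\perp^2=\avg_K\|(\mI-\mPi)\vd\|^2$ and $d_\parallel^2=\avg_K\|\mPi\vd\|^2$, so that $d_\perp^2+d_\parallel^2\le\beps^2$.

\begin{lemma}\label{lem:avg}
Let $K\ge1$ and $\eta_K=29\bkap/(Kt_K)$. Then
\begin{gather}
4\tau\avg_K\ip{\vw}{\vsig}\le(d_\perp+\ell G)^2+\eta_K\cE_K^2,\label{eq:avg}\\
|\tilde\vz_K-\vz^\star|\le\Gamma\sqrt{(d_\perp+\ell G)^2+\eta_K\cE_K^2},\qquad |\hat\vz_K-\vz^\star|\le|\tilde\vz_K-\vz^\star|+d_\parallel .\label{eq:master}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Sum \eqref{eq:diss} over $K\le k<2K$. Since $U_{2K}\ge0$ and $t_{2K}\le2t_K$, the terms in $U$ contribute at most
\[
U_K+\sum_{k=K}^{2K-1}\Big(1-\frac{B_k}{B_{k+1}}\Big)U_{k+1}\le\Big(1+\ln\frac{B_{2K}}{B_K}\Big)\frac{\cE_K^2}{\tau^2}\le(1+\ln4)\frac{\cE_K^2}{\tau^2}.
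\]
Multiply by $4\tau/A_K$, and use $A_K\ge Kt_K/(3\bkap\tau)$ and $12(1+\ln4)<29$. Minkowski's inequality gives $\avg_K\|\vrho\|^2\le(d_\perp+\ell G)^2$, and \eqref{eq:avg} follows. By Jensen's inequality, $|\tilde\vz_K-\vz^\star|^2\le\avg_K\|\mPi\ve\|^2$, so Lemma~\ref{lem:sector} gives the first bound in \eqref{eq:master}. Before its projection, $\hat\vz_K$ differs from $\tilde\vz_K$ by a vector of length $\|\avg_K\mPi\vd\|\le d_\parallel$. The projection does not increase the distance to $\vz^\star$.
\end{IEEEproof}

\subsection{Case 1: Algorithm~\ref{alg:acc} under Assumption~\ref{as:sc}}

\begin{prop}\label{prop:case1}
Suppose Assumptions~\ref{as:err} and~\ref{as:sc} hold with $\beps>0$. Run Algorithm~\ref{alg:acc} with $1/L=0$ and $\ell=\beps/G$. Then, for every $K\ge1$,
\[
|\tilde\vz_K-\vz^\star|\le\frac{29G}{\mu K}+\sqrt{\frac{G\beps}\mu},\qquad
|\hat\vz_K-\vz^\star|\le\frac{29G}{\mu K}+\sqrt{\beps^2+\frac{G\beps}\mu}.
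\]
\end{prop}
\begin{IEEEproof}
Here $\bkap=1+G/(\mu\beps)$, $E=2\beps$, and $\tau G\le\ell G=\beps$. Thus $\cE_K=2\beps$. Put $h=58\sqrt{\bkap}\,\beps/K$. From $1/t_K\le7/K+1/\sqrt{\bkap}$ we get
\[
\eta_K\cE_K^2\le\frac{812\bkap\beps^2}{K^2}+\frac{116\sqrt{\bkap}\,\beps^2}K\le h^2+2\beps h .
\]
So \eqref{eq:master} gives $|\tilde\vz_K-\vz^\star|\le\Gamma(d_\perp+\beps+h)$, where $\Gamma h=29(\bkap-1)\beps/K=29G/(\mu K)$. The first claim follows from $2\Gamma\beps\le\sqrt{\bkap-1}\,\beps$. For the second, the Cauchy--Schwarz inequality gives
\[
\Gamma d_\perp+d_\parallel+\Gamma\beps\le\big(\sqrt{1+\Gamma^2}+\Gamma\big)\beps=\sqrt{\bkap}\,\beps=\sqrt{\beps^2+G\beps/\mu},
\]
which completes the proof.
\end{IEEEproof}

The bounds hold for all $K$ along a single run. They require no differentiability, no stopping rule, and no selection of a best iterate. After $k$ rounds, the first term is $O(\sqrt\chi\,G/(\mu k))$.

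\subsection{Case 2: Algorithm~\ref{alg:acc} under Assumptions~\ref{as:sc} and~\ref{as:sm}}

With smoothness, the algorithm needs to know neither $G$ nor the size of the distortions.

\begin{prop}\label{prop:case2}
Suppose Assumptions~\ref{as:err}--\ref{as:sm} hold. Run Algorithm~\ref{alg:acc} with $\ell=0$. Then, for every $K\ge7\sqrt\kappa$,
\[
|\hat\vz_K-\vz^\star|\le\frac{2G}{\sqrt{\mu L}}\,e^{-K/(14\sqrt\kappa)}+\frac{\kappa+1}{2\sqrt\kappa}\,\beps\,\sqrt{1+\frac{29\sqrt\kappa}K}.
\]
The same bound holds for $\tilde\vz_K$ with $\kappa+1$ replaced by $\kappa-1$.
\end{prop}
\begin{IEEEproof}
Here $\bkap=\kappa$, $E=\beps$, $\tau=1/(L+\mu)$, and $\eta_K=29\sqrt\kappa/K\le29/7$. At least $K-7\sqrt\kappa$ indices $j<K$ have $t_j=\sqrt\kappa$, and $\ln(1+1/(6\sqrt\kappa))\ge1/(7\sqrt\kappa)$. Hence
\begin{equation}\label{eq:E2}
\cE_K^2\le\beps^2+\frac{7e}6\,\frac{G^2}{L^2}\,e^{-K/(7\sqrt\kappa)} .
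\end{equation}
Since $\Gamma^2\le\kappa/4$ and $29e/24<4$, inequality \eqref{eq:master} gives
\[
|\tilde\vz_K-\vz^\star|\le\frac{2G}{\sqrt{\mu L}}\,e^{-K/(14\sqrt\kappa)}+\Gamma\sqrt{d_\perp^2+\eta_K\beps^2}.
\]
This proves the claim for $\tilde\vz_K$. For $\hat\vz_K$, use $\Gamma\sqrt{d_\perp^2+\eta_K\beps^2}+d_\parallel\le\sqrt{1+\Gamma^2}\sqrt{1+\eta_K}\,\beps$ and $\sqrt{1+\Gamma^2}=(\kappa+1)/(2\sqrt\kappa)$.
\end{IEEEproof}

Thus the initial error is halved every $O(\sqrt{\kappa\chi})$ rounds, as in the optimal exact method of \cite{Scaman}. The factor multiplying the limiting radius tends to one at the rate $O(\sqrt\kappa/K)$.

\subsection{Objective Values at the Feasible Points}

\begin{prop}\label{prop:obj}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item In the setting of Proposition~\ref{prop:case1}, let $G'$ bound the norms of the subgradients of $f$ at all points $\mathbf1\otimes\vz$ with $\vz\in\Y$ and $|\vz-\vz^\star|\le29G/\mu+\sqrt{G\beps/\mu}$. Then
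\[
0\le F(\tilde\vz_K)-F(\vz^\star)\le C(G+G')\Big(\frac G{\mu K^2}+\beps\Big).
\]
\item In the setting of Proposition~\ref{prop:case2},
\[
0\le F(\tilde\vz_K)-F(\vz^\star)\le C\Big(\frac{G^2}L\,e^{-K/(7\sqrt\kappa)}+L\beps^2\Big).
\]
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:obj}.
\end{IEEEproof}

A finite $G'$ always exists, because a finite convex function has bounded subgradients on bounded sets.

\subsection{Optimality of the Neighborhood}

Both radii above are instances of one formula. Define $\Phi(\varepsilon)\ge0$ by
\begin{equation}\label{eq:Phi}
\Phi(\varepsilon)^2=\max_{0\le t\le G}\Big(\varepsilon+\frac t\mu\Big)\Big(\varepsilon-\frac tL\Big).
\end{equation}
In \textsc{Case 1}, $\Phi(\varepsilon)=\sqrt{\varepsilon^2+G\varepsilon/\mu}$. In \textsc{Case 2}, the maximum is attained at $t=\min\{G,(L-\mu)\varepsilon/2\}$. In particular, $\Phi(\varepsilon)=(\kappa+1)\varepsilon/(2\sqrt\kappa)$ as soon as $2G\ge(L-\mu)\varepsilon$.

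By a \emph{price-based method} we mean any procedure that produces points $\vz_1,\vz_2,\ldots\in\R^n$ and learns about the $f_i$ only by submitting prices and receiving the solutions \eqref{eq:sub} with errors of length at most $\varepsilon$. It may be centralized and randomized, may make any number of queries, and may know $\Y,\mu,L,G$, and $\varepsilon$. Algorithm~\ref{alg:acc} with $\delta=0$ and output $\hat\vz_K$ is such a method.

\begin{prop}\label{prop:minimax}
In each of \textsc{Case 1} and \textsc{Case 2}, the following hold.
\begin{enumerate}
\item Let $\beps>0$. Take $\ell=\beps/G$ in \textsc{Case 1}, and $\ell=\max\{0,((L-\mu)\beps-2G)/((L+\mu)G)\}$ in \textsc{Case 2}. On every connected graph, Algorithm~\ref{alg:acc} satisfies $\limsup_K|\hat\vz_K-\vz^\star|\le\Phi(\beps)$.
\item Let $m\ge2$, $n\ge3$, $\varepsilon>0$, and $\Phi'<\Phi(\varepsilon)$. For every price-based method, there are quadratic $f_i$ satisfying the assumptions with $\Y=\R^n$ and $\|\vs^\star\|\le G$, and admissible distortions, such that $\limsup_K\mathbb E|\vz_K-\vz^\star|>\Phi'$.
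\end{enumerate}
Hence, for $n\ge3$ and $\delta=0$, the minimax radius is exactly $\Phi(\varepsilon)$.
\end{prop}
\begin{IEEEproof}
Since $\eta_K\to0$, inequality \eqref{eq:master} and the Cauchy--Schwarz inequality give, for every admissible $\ell$,
\begin{equation}\label{eq:lim}
\limsup_K|\hat\vz_K-\vz^\star|\le\Gamma\ell G+\sqrt{1+\Gamma^2}\,\beps=\frac{\alpha(\beps+G/\mu)+\beta(\beps-G/L)}{2\sqrt{\alpha\beta}} .
\end{equation}
If the stated $\ell$ is zero, then $2G\ge(L-\mu)\beps$, and the middle expression is $(\kappa+1)\beps/(2\sqrt\kappa)=\Phi(\beps)$. If it is positive, it makes the two terms in the numerator equal. The right side is then $\sqrt{(\beps+G/\mu)(\beps-G/L)}=\Phi(\beps)$.

For part 2, first let $L$ be finite. Let $t$ attain the maximum in \eqref{eq:Phi}, write $\Phi=\Phi(\varepsilon)$, and put $c_\pm=\frac12(1/\mu\pm1/L)$. Then
\begin{equation}\label{eq:pyth}
\Phi^2+(tc_+)^2=(\varepsilon+tc_-)^2 .
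\end{equation}
The unit vectors $\vp_i=(\cos(2\pi i/m),\sin(2\pi i/m),0,\ldots,0)$ sum to zero. Let $\mathbf n$ be the third coordinate vector. By \eqref{eq:pyth},
\[
\vu_i=\frac{\Phi\mathbf n-tc_+\vp_i}{\varepsilon+tc_-}
\]
is a unit vector. Let $\mathbf O_i$ be the Householder reflection that maps $\vp_i$ to $\vu_i$, and let $\mathbf M_i=c_+\mI_n+c_-\mathbf O_i$. This matrix is symmetric with eigenvalues in $\{1/L,1/\mu\}$, and $t\mathbf M_i\vp_i+\varepsilon\vu_i=\Phi\mathbf n$. Consider the two instances
\[
f_i^\pm(\vz)=\tfrac12(\vz\mp\varepsilon\vu_i)\tran\mathbf M_i^{-1}(\vz\mp\varepsilon\vu_i).
\]
The gradients $\nabla f_i^\pm(\pm\Phi\mathbf n)=\pm t\vp_i$ sum to zero. So the solutions are $\pm\Phi\mathbf n$, and $\|\vs^\star\|=t\le G$. The subproblem solutions are $\mathbf M_i\vs_i\pm\varepsilon\vu_i$. With the distortions $\mp\varepsilon\vu_i$, both instances answer every query by $\mathbf M_i\vs_i$, so $\vz_K$ has the same distribution in both. Since
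\[
\mathbb E|\vz_K-\Phi\mathbf n|+\mathbb E|\vz_K+\Phi\mathbf n|\ge2\Phi,
\]
one instance has expected error at least $\Phi$ for infinitely many $K$. These instances also belong to \textsc{Case 1}, where the claim follows by taking $L$ large enough.
\end{IEEEproof}

\begin{remark}
The ratio $\Phi(\varepsilon)/\varepsilon$ is nonincreasing. So with message errors $\delta\le\varepsilon$, Algorithm~\ref{alg:acc} stays within a factor $3$ of the minimax radius. We do not claim optimality with respect to $\delta$ itself, since message errors can be reduced by scaling or coding. If $G$ or $\beps$ is unknown in \textsc{Case 1}, then \eqref{eq:lim} still gives a finite radius, independent of the graph, for every $\ell>0$.
\end{remark}

\subsection{Feasible Points from Algorithm~\ref{alg:plain}}

We finally return to the algorithm of \cite{AWLF} and its feasible points $\bar\vz^{(k)}=\frac1m\sum_i\vy_i^{(k)}$.

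\begin{prop}\label{prop:plain}
Consider Algorithm~\ref{alg:plain} with any stepsize $0<\gamma\le\mu/\lmax$.
\begin{enumerate}
\item Suppose Assumptions~\ref{as:err}--\ref{as:sm} hold, and let $T=\lceil2L/(\gamma\lmin)\rceil$. For all $k\ge0$,
\[
|\bar\vz^{(k)}-\vz^\star|^2\le\|\vy^{(k)}-\vy^\star\|^2\le2^{-\lfloor k/T\rfloor}\frac{\|\vs^{(0)}-\vs^\star\|^2}{\mu^2}+(6+2\ln\chi)\,\kappa\varepsilon^2 .
\]
\item Let the graph be a path, and let $\kappa\ge2$, $J=\lfloor\log_2m\rfloor$, and $n=J+1$. There are quadratic $f_i$ satisfying Assumptions~\ref{as:sc} and~\ref{as:sm} with $\vs^\star=\mathbf0$, and distortions with $|\vr_i^{(k)}|\le\varepsilon$, such that the run from $\vs^{(0)}=\mathbf0$ has
\[
\limsup_k|\bar\vz^{(k)}-\vz^\star|\ge\frac{\sqrt{\kappa J}\,\varepsilon}{12000}.
\]
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendices~\ref{app:up} and~\ref{app:low}.
\end{IEEEproof}

So, over all dimensions, the worst-case radius of the classic algorithm on the path has order $\sqrt{\kappa\log m}\,\varepsilon$. Letting $L\to\infty$ in part 2 also shows that in \textsc{Case 1} this algorithm has no radius depending only on $m,\mu,G$, and $\varepsilon$. A guarantee like Proposition~\ref{prop:case1} therefore requires a change of algorithm.

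\section{Conclusion}\label{sec:concl}

We determined the smallest neighborhood of optimality that can be guaranteed for the consensus problem from subproblem solutions with additive and bounded errors. Its radius is given by \eqref{eq:Phi} and does not depend on the network. One accelerated algorithm attains it with feasible points, with or without smoothness, and tolerates errors in all of its messages. The classic algorithm misses this radius by a factor of order $\sqrt{\log m}$ on smooth problems over a path, and by an unbounded factor under strong convexity alone. Two questions remain open here: whether the optimal radius of \textsc{Case 1} can be attained without knowing $\beps/G$, and what happens when the neighbors of an SS receive differently distorted copies of its message.

\appendices

\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

Expand all vectors in an orthonormal eigenbasis of $\mW$. On the null space of $\mW$ the recursion is constant and the output is zero. There we set $\mP$ and $\vb$ to zero.

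Fix a basis vector with eigenvalue $\lambda>0$, and let $g,q^j,b^j$ be the corresponding coordinates. Define $\theta\in(0,\pi/2]$ by $\cos\theta=1-\lambda/\lmax$. Then $\sin^2\theta\ge\lambda/\lmax\ge1/\chi$, and
\[
q^{j+1}=2\cos\theta\,q^j-q^{j-1}+(2\cos\theta-2)b^j .
\]
The sequence $c_j=\cos((j+\frac12)\theta)/\cos(\theta/2)$ solves the homogeneous recursion, with $c_{-1}=c_0=1$ and $c_1-c_0=2\cos\theta-2$. Therefore $q^j=c_jg+\sum_{l<j}(c_{j-l}-c_{j-l-1})b^l$. When we sum over $j$, the coefficient of each $b^l$ telescopes, and
\[
g-\frac1N\sum_{j=0}^{N-1}q^j=(1-p)g+\frac1N\sum_{j=1}^{N-1}(1-c_j)b^{N-1-j},\qquad p=\frac1N\sum_{j=0}^{N-1}c_j=\frac{\sin N\theta}{N\sin\theta}.
\]
We have $|p|\le\sqrt\chi/N\le1/3$. Let $\mP$ have the eigenvalue $\frac34(1-p)\in[1/2,1]$ on this basis vector, and let the coordinate of $\vb$ be
\[
b=\frac1{N(1-p)}\sum_{j=1}^{N-1}(1-c_j)b^{N-1-j}.
\]
The output of the routine is then $\mP(\vg+\vb)$. Next,
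\[
\frac1N\sum_{j=0}^{N-1}c_j^2=\frac{1+p\cos N\theta}{1+\cos\theta}\le1+|p|,\qquad\text{so}\qquad\frac1N\sum_{j=0}^{N-1}(1-c_j)^2\le2(1-p)+|p| .
\]
By the Cauchy--Schwarz inequality,
\[
|b|^2\le\Big(\frac2{1-p}+\frac{|p|}{(1-p)^2}\Big)\frac1N\sum_{l=0}^{N-2}|b^l|^2\le\frac{15}{4N}\sum_{l=0}^{N-2}|b^l|^2 .
\]
Summing over the basis gives $\|\vb\|^2\le4\delta^2$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:obj}}\label{app:obj}

In this proof, $O(\cdot)$ hides only absolute constants. Let $M_k=\sqrt3\,\cE_k/\tau$. By \eqref{eq:U} and Lemma~\ref{lem:rec}, $\|\vxi^{(k)}\|\le M_k$. By \eqref{eq:Ek} and $t_k^2\le\bkap$, we have $M_{k+1}\le M_k\le(1+1/(12t_k))M_{k+1}$. Lines 2 and 5 of Algorithm~\ref{alg:acc} give, with $t=t_k$,
\[
\vx^{(k+1)}-\vs^\star=\frac t{t+1}(\vx^{(k)}-\vs^\star)+\frac1t\vxi^{(k+1)}-\frac1{t(t+1)}\vxi^{(k)} .
\]
If $\|\vx^{(k)}-\vs^\star\|\le4M_k$, the norm of the right side is at most $\frac{4t+3}{t+1}(1+\frac1{12t})M_{k+1}\le4M_{k+1}$. By induction, $\|\vx^{(k)}-\vs^\star\|\le4M_k$ for all $k$, and hence $\|\vsig^{(k)}\|\le4M_k$.

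Put $\bar\vy=\avg_K\vy$ and $\tilde\vy=\mPi\bar\vy=\mathbf1\otimes\tilde\vz_K$. Summing \eqref{eq:upd} over $K\le k<2K$ gives
\[
\|(\mI-\mPi)\avg_K(\vw+\tau\vxi+\vrho)\|\le\frac{4M_K}{A_K}\le\eta_K\tau M_K .
\]
Since $0\le\ell\le\alpha\le2\tau$, we have $\|\ve^{(k)}-\vw^{(k)}\|\le\tau\|\vsig^{(k)}\|$. It follows that
\begin{equation}\label{eq:cons}
\|\bar\vy-\tilde\vy\|=\|(\mI-\mPi)\avg_K\ve\|\le(\eta_K+5)\tau M_K+E=O\big((1+\eta_K)\cE_K\big).
\end{equation}
Let $R(\vy)=f(\vy)-f(\vy^\star)-\ip{\vs^\star}{\vy-\vy^\star}$, so that $R(\tilde\vy)=F(\tilde\vz_K)-F(\vz^\star)$. By \eqref{eq:sub}, $f(\vy^{(k)})-f(\vy^\star)\le\ip{\vs^{(k)}}{\ve^{(k)}}$. Thus
\[
R(\vy^{(k)})\le\ip{\vsig^{(k)}}{\ve^{(k)}}\le\ip{\vsig^{(k)}}{\vw^{(k)}}+\tau\|\vsig^{(k)}\|^2 .
\]
Convexity of $R$ and \eqref{eq:avg} now give
\begin{equation}\label{eq:Rbar}
R(\bar\vy)=O\big((1+\eta_K)\cE_K^2/\tau\big).
\end{equation}

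In part 1, the subgradient inequality at $\tilde\vy$ gives $R(\tilde\vy)\le R(\bar\vy)+(G+G')\|\bar\vy-\tilde\vy\|$. Moreover, $\cE_K=2\beps$, $1/\tau\le2G/\beps$, and
\[
(1+\eta_K)\beps=O\big((1+\bkap/K^2)\beps\big)=O\big(\beps+G/(\mu K^2)\big).
\]
The claim follows from \eqref{eq:cons} and \eqref{eq:Rbar}.

In part 2, $R$ is nonnegative and $L$-smooth on $\R^{nm}$, so $R(\tilde\vy)\le2R(\bar\vy)+L\|\bar\vy-\tilde\vy\|^2$ by \eqref{eq:self}. Since $1/\tau\le2L$ and $\eta_K\le29/7$, this is $O(L\cE_K^2)$, and \eqref{eq:E2} finishes the proof. \hfill$\blacksquare$

\section{Proof of Part 1 of Proposition~\ref{prop:plain}}\label{app:up}

Let $\Psi_k=\Psi(\vs^{(k)})$, with $\Psi$ as in \eqref{eq:H}, and let $c=L\varepsilon^2/2$. On $\cS$ put $\|\vu\|_\dagger^2=\ip{\vu}{\mW^{-1}\vu}$. The step $\vD=\vs^{(k+1)}-\vs^{(k)}=-\gamma\mW(\ve^{(k)}+\vr^{(k)})$ satisfies $\|\vD\|^2/\mu\le\|\vD\|_\dagger^2/\gamma$. By the descent lemma,
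\begin{equation}\label{eq:desc}
\Psi_{k+1}\le\Psi_k+\ip{\ve^{(k)}}{\vD}+\tfrac1{2\gamma}\|\vD\|_\dagger^2 .
\end{equation}
Substituting $\vD$, as in \cite[Lemma~1]{AWLF}, gives
\begin{equation}\label{eq:crude}
\Psi_{k+1}\le\Psi_k-\tfrac\gamma2\ip{\ve^{(k)}}{\mW\ve^{(k)}}+\tfrac\gamma2\ip{\vr^{(k)}}{\mW\vr^{(k)}}\le\Psi_k+\frac{\gamma\lmax}L\,c .
\end{equation}
For $\vu\in\cS$ we also have
\begin{align*}
\Psi_k&\le\Psi(\vu)+\ip{\ve^{(k)}}{\vs^{(k)}-\vu}-\tfrac1{2L}\|\vs^{(k)}-\vu\|^2,\\
\ip{\ve^{(k)}+\vr^{(k)}}{\vs^{(k+1)}-\vu}&=\tfrac1{2\gamma}\big(\|\vs^{(k)}-\vu\|_\dagger^2-\|\vs^{(k+1)}-\vu\|_\dagger^2-\|\vD\|_\dagger^2\big),\\
-\ip{\vr^{(k)}}{\vs^{(k+1)}-\vu}&\le c+\tfrac1{2L}\|\vs^{(k+1)}-\vu\|^2 .
\end{align*}
Let $Q(\vu)=\frac1{2\gamma}\|\vu\|_\dagger^2-\frac1{2L}\|\vu\|^2$, which is nonnegative because $\gamma\lmax\le L$. Adding these three relations to \eqref{eq:desc} yields
\begin{equation}\label{eq:three}
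\Psi_{k+1}-\Psi(\vu)\le Q(\vs^{(k)}-\vu)-Q(\vs^{(k+1)}-\vu)+c .
\end{equation}

We pass to the last iterate by the suffix averaging argument of Shamir and Zhang~\cite{SZ}. Fix $k\ge1$, and let $S_j=\frac1j\sum_{l=k-j+1}^k\Psi_l$ for $1\le j\le k$. Summing \eqref{eq:three} over the last $j$ steps with $\vu=\vs^{(k-j)}$ gives $S_j\le\Psi_{k-j}+c$. Hence $S_j\le S_{j+1}+c/(j+1)$ for $j<k$. Let $j_0=\lceil L/(\gamma\lmax)\rceil$. For $j\le\min\{j_0,k\}$, inequality \eqref{eq:crude} gives $\Psi_k\le S_j+c/2$. Since $T/j_0\le3\chi$, we conclude that
\[
\Psi_k\le S_j+c\big(\tfrac12+\ln(3\chi)\big)\qquad\text{for }1\le j\le\min\{T,k\}.
\]
Put $c'=c(\frac32+\ln(3\chi))$. If $k<T$, the choice $j=k$ gives $\Psi_k\le\Psi_0+c'$. If $k\ge T$, sum \eqref{eq:three} over the last $T$ steps with $\vu=\vs^\star$. As $Q(\vs-\vs^\star)\le L\Psi(\vs)/(\gamma\lmin)\le T\Psi(\vs)/2$ on $\cS$, we get $S_T\le\Psi_{k-T}/2+c$, and so $\Psi_k\le\Psi_{k-T}/2+c'$. By induction,
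\begin{equation}\label{eq:Psik}
\Psi_k\le2^{-\lfloor k/T\rfloor}\Psi_0+2c'\le2^{-\lfloor k/T\rfloor}\Psi_0+(3+\ln\chi)L\varepsilon^2 .
\end{equation}
Finally, $\|\mPi\ve^{(k)}\|^2\le\|\ve^{(k)}\|^2\le2\Psi_k/\mu$ by \eqref{eq:self}, and $\Psi_0\le\|\vs^{(0)}-\vs^\star\|^2/(2\mu)$. \hfill$\blacksquare$

\section{Proof of Part 2 of Proposition~\ref{prop:plain}}\label{app:low}

The distortion excites $J$ modes of the path during disjoint time intervals, a device familiar from counterexamples to $L^\infty$ maximal regularity for the heat equation. The objectives transfer all $J$ modes to the mean of one coordinate.

\emph{Modes.} For $1\le j\le J$, the vector with entries $u_{ij}=\cos(2^{j-1}\pi(i-\frac12)/m)$, $1\le i\le m$, is an eigenvector of the path Laplacian. Its eigenvalue is $\nu_j=4\sin^2(2^{j-2}\pi/m)$, and $\frac1m\sum_iu_{ij}^2=\frac12$. For $j<J$ we have $\nu_{j+1}/\nu_j\ge4\cos^2(\pi/8)>3$.

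Let $h_j=\gamma\nu_j/L\le1/2$ and $T_j=\lceil1/h_j\rceil\le3/(2h_j)$. Then $2T_{j+1}\le T_j$, so the integer intervals $I_j=[T_j,2T_j)$ are disjoint. Since $4^{-h}\le1-h\le e^{-h}$ on $[0,1/2]$, the number $\vartheta_j=(1-h_j)^{T_j}$ lies in $[1/8,1/e]$. Therefore
\begin{equation}\label{eq:mass}
\sum_{l\in I_j}h_j(1-h_j)^l=\vartheta_j(1-\vartheta_j)\ge\frac1{10}.
\end{equation}

\emph{Objectives.} Write $\vs_i=(s_{i0},\ldots,s_{iJ})$, put $\zeta=1/(40\sqrt{3\kappa J})$, and let $f_i$ be the conjugate of
\[
\phi_i(\vs_i)=\frac{|\vs_i|^2}{2L}+2\mu\psi_i^2,\qquad\text{where}\quad\psi_i=\frac1{4\mu}\Big(s_{i0}+\zeta\sum_{j=1}^Ju_{ij}s_{ij}\Big).
\]
As $\zeta^2J\le1$ and $\kappa\ge2$, the Hessian of $\phi_i$ has its eigenvalues in $[1/L,1/L+1/(2\mu)]\subseteq[1/L,1/\mu]$. So the assumptions hold, with $\vz^\star=\mathbf0$, $\vs^\star=\mathbf0$, and $\Psi(\vs)=\frac1m\sum_i\phi_i(\vs_i)$. The subproblem solutions have the coordinates
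\[
y_{i0}=\frac{s_{i0}}L+\psi_i,\qquad y_{ij}=\frac{s_{ij}}L+\zeta u_{ij}\psi_i\quad(1\le j\le J).
\]
Since $\Psi_0=0$ and $3+\ln\chi\le6J$, inequality \eqref{eq:Psik} shows that $\frac1m\sum_i\psi_i^2\le3\kappa J\varepsilon^2$ at every iteration, for all admissible distortions. Hence
\begin{equation}\label{eq:small}
\Big|\frac\zeta m\sum_iu_{ij}^2\psi_i\Big|\le\frac\varepsilon{40}.
\end{equation}

\emph{Distortions.} Call mode $j$ active at iteration $k$ if $(-k-1)\bmod2T_1$ lies in $I_j$. At most one mode is active at a time. Set $r_{ij}^{(k)}=-\varepsilon u_{ij}$ for the active mode, and set all other coordinates to zero. Then $|\vr_i^{(k)}|\le\varepsilon$. By \eqref{eq:small}, the amplitude $X_j^{(k)}=\frac1m\sum_iu_{ij}s_{ij}^{(k)}$ satisfies $X_j^{(0)}=0$ and
\[
X_j^{(k+1)}\ge(1-h_j)X_j^{(k)}+h_jL\varepsilon\Big(\frac12\,\mathbf1\{j\text{ is active at }k\}-\frac1{40}\Big).
\]
If $k$ is a positive multiple of $2T_1$, then \eqref{eq:mass} gives $X_j^{(k)}\ge L\varepsilon(\frac1{20}-\frac1{40})=L\varepsilon/40$ for all $j$ simultaneously. Since $\sum_is_{i0}^{(k)}=0$, coordinate $0$ of $\bar\vz^{(k)}$ then equals
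\[
\frac\zeta{4\mu}\sum_{j=1}^JX_j^{(k)}\ge\frac{\zeta\kappa J\varepsilon}{160}=\frac{\sqrt{\kappa J}\,\varepsilon}{6400\sqrt3}\ge\frac{\sqrt{\kappa J}\,\varepsilon}{12000},
\]
as claimed. \hfill$\blacksquare$

\end{document}
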